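\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newenvironment{proof}{\noindent {\bf Proof:}}{$\Box$ \medskip}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\X{{\bf X}}
\def\p{{\bf p}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\LL{\mathcal{L}}
\def\eps{\varepsilon}
\def\gap{\mathrm{gap}}

\title{The Effect of Malice on the Complexity of Selfish Routing:\\ A Dichotomy for Smooth Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider single-commodity acyclic networks in which a player MAL controls a fixed fraction $\alpha\in(0,1)$ of the flow and selfish infinitesimal agents control the rest. MAL tries to maximize the total cost of these agents. Latencies have the form $a\,l(cz)+a'z+b$, where $l$ is a fixed smooth, non-decreasing, efficiently computable function. For every such $l$ we determine whether the outcome of the game can be predicted.

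If $0\le -z\,l''(z)\le 4\,l'(z)$ for all $z$, then all equilibria have the same cost, and a pure equilibrium can be approximated to any number of bits in polynomial time. For every other $l$, finding an equilibrium up to an inverse polynomial error is PPAD-hard, equilibria can have different costs, and the worst of these costs is NP-hard to compute. In particular, any fixed amount of malice makes approximate equilibria of selfish routing PPAD-complete already for quadratic latencies.
\end{abstract}

\section{Introduction}
Selfish routing is a useful model largely because it makes a prediction. All equilibria of a network have the same cost, and one of them can be found by convex programming \cite{BMW}. We ask whether this remains true when part of the traffic belongs to an attacker.

Chakrabarty, Karande and Sangwan \cite{CKS} study a zero-sum game between a malicious player MAL and a central planner SOC. They prove a minimax theorem in pure strategies for linear load balancing games, and point out that it fails for convex latencies. They present their game as the centralized complement of the following one, which is due to Babaioff, Kleinberg and Papadimitriou \cite{BKP}.

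We have an acyclic network with $m$ edges, a source $s$ and a sink $t$. Each edge $e$ has a continuous non-decreasing latency $l_e:[0,1]\to\mathbb{R}_+$. MAL routes an $s$-$t$ flow $\x$ of value $\alpha$, and selfish agents route an $s$-$t$ flow $\y$ of value $\beta=1-\alpha$. The cost of the selfish agents is
$$C(\x,\y)=\sum_e y_e\,l_e(x_e+y_e).$$
MAL may randomize. In an {\em equilibrium} he maximizes the expected cost, and every selfish agent takes a path of least expected latency.\\

\noindent{\bf Remark:} For linear latencies $a_ez+b_e$ the two games are the same up to a change of scale. The marginal cost of a planner who routes $\y/2$ is $a_e(x_e+y_e)+b_e$, which is the latency seen by selfish agents who route $\y$. MAL has the same best responses to $\y$ and to $\y/2$. So $(\x,\y)$ is an equilibrium if and only if $(\x,\y/2)$ is a saddle point of the zero-sum game in which SOC controls $\beta/2$ units. The question is how far beyond linear latencies the benefits of this hidden zero-sum structure extend.\\

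Call $l:[0,\infty)\to[0,\infty)$ {\em smooth} if it is non-decreasing and three times continuously differentiable, its first three derivatives are bounded by a polynomial, and it can be evaluated at rational points to any number of bits in polynomial time. Let $\LL(l)$ be the class of latencies
$$z\mapsto a\,l(cz)+a'z+b,\qquad a,c,a',b\ge0\ \mbox{ rational}.$$
Call $l$ {\em mild} if
\begin{equation}\label{eq:mild}
0\ \le\ -z\,l''(z)\ \le\ 4\,l'(z)\qquad\mbox{for all }z\ge 0.
\end{equation}
Our main result is that (\ref{eq:mild}) is the exact boundary. Additive $\eps$-equilibria are defined in Section~\ref{sec:prelim}.

\begin{Thm}\label{thm:main}
Fix a smooth function $l$ and a rational $\alpha\in(0,1)$, and consider single-commodity acyclic networks with latencies in $\LL(l)$.
\begin{enumerate}
\item[(a)] If $l$ is mild, all equilibria of a network have the same cost. A pure $\eps$-equilibrium whose cost is within $\eps$ of this value can be found in time polynomial in the input size and $\log(1/\eps)$.
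\item[(b)] If $l$ is not mild, finding an $\eps$-equilibrium is PPAD-hard, and computing the worst equilibrium cost to within $\eps$ is NP-hard. Both statements hold with all latencies at most $1$ and $1/\eps$ polynomial in $m$. Moreover, some networks have equilibria of different costs.
\item[(c)] If $l$ is convex or concave, finding an $\eps$-equilibrium is in PPAD.
\end{enumerate}
\end{Thm}

Taking $l(z)=z^2$ shows that the problem is PPAD-complete for quadratic latencies with non-negative coefficients, however small the constant $\alpha$ is. Neither selfishness nor malice causes this alone. Without MAL the problem is a convex program, and so is the problem of a planner who faces MAL (see Section~\ref{sec:planner}). Nor is any asymmetry built into the instance, since all traffic has the same source, sink, paths and latency functions.

One might expect the boundary to be concavity, which guarantees a pure equilibrium \cite{BKP}. In fact it lies strictly inside the concave functions. The functions $\log(1+z)$, $\sqrt{1+z}$ and $z/(1+z)$ are mild, but $1-e^{-z}$ is not. For rational $d>0$, the function $1-(1+z)^{-d}$ gives a polynomial-time problem if $d\le3$ and a PPAD-complete one if $d>3$.

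\subsection{Related Work}
Karakostas and Viglas \cite{KV} introduced malicious users into selfish routing. Their equilibria are saddle points by definition, and the saddle-point view of the linear case goes back to them. Babaioff {\em et al.}\ \cite{BKP} defined the game studied here, proved that equilibria exist, and gave examples in which malice hurts or helps the selfish agents. Roth \cite{Roth} and Meir and Parkes \cite{MP} bound the harm that malicious agents can do.

The closest complexity result is due to Filos-Ratsikas, Hansen, H{\o}gh and Hollender \cite{FHHH}. They note that the game of \cite{BKP} had no earlier complexity results, and prove membership in PPAD for a class of piecewise-linear latencies. We know of no earlier hardness result for this game, and of no polynomial-time algorithm for its non-linear instances on general acyclic networks. Part (c) of our theorem is routine and is included for completeness. Gairing \cite{Gai} shows that deciding whether a pure equilibrium exists is NP-complete in a different, atomic and Bayesian, model of malice. Klimm and Warode \cite{KW} prove PPAD-completeness for routing games whose players have different cost functions.

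Deriving uniqueness from monotonicity is classical \cite{Rosen}. Harks \cite{Harks} recently characterized monotonicity and uniqueness in atomic splittable games by a different curvature inequality. The players there all minimize convex costs, whereas MAL maximizes a function that need not be concave, and may have to randomize. Finally, our networks let a malicious path run through many parallel selfish routes. This idea appears in the examples of \cite{BKP} and \cite{CKS}.

\subsection{Notational Preliminaries}\label{sec:prelim}
A mixed strategy of MAL is a random flow $\X$. We write $C(\X,\y)$ for the expected cost, and $\ell_P=\sum_{e\in P}\E\,l_e(X_e+y_e)$ for the latency of an $s$-$t$ path $P$. The pair $(\X,\y)$ is an {\em $\eps$-equilibrium} if
$$C(\X,\y)\ \ge\ \max_{\x}C(\x,\y)-\eps\qquad\mbox{and}\qquad C(\X,\y)\ \le\ \beta\min_P\ell_P+\eps .$$
It is {\em pure} if $\X$ is deterministic, and {\em exact} if $\eps=0$. Exact equilibria exist for all continuous non-decreasing latencies \cite{BKP}. The conditions depend on $\X$ only through the $m$ expected edge latencies. By Carath\'eodory's theorem we may therefore assume that $\X$ has finite support, and algorithms output it as a list.

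We reduce from the {\em threshold games} of Papadimitriou and Peng \cite{PP}. Given a loopless digraph on $\{1,\dots,n\}$ and $w\in[0,1]^n$, put
$$\mu_i(w)=\frac12-\sum_{i'\to i}w_{i'}.$$
Call $w$ a {\em $\delta$-equilibrium} of the digraph if, for all $i$,
$$\mu_i(w)>\delta\ \Rightarrow\ w_i\ge1-\delta,\qquad\qquad \mu_i(w)<-\delta\ \Rightarrow\ w_i\le\delta .$$
Finding one is PPAD-hard for some constant $\delta>0$ \cite{PP}, and in fact for every constant $\delta<1/6$ \cite{DFHM}.

\section{Computing the Equilibrium for Mild Latencies}
If $l$ is mild, so is every function in $\LL(l)$. Let $B\ge1$ bound all $l_e$, $l_e'$ and $|l_e''|$ on $[0,1]$. We can take $\log B$ polynomial in the input size.

Let $\F\subset\mathbb{R}^{2m}$ be the polytope of pairs $\p=(\x,\y)$. Let $F(\p)$ be the vector whose $x_e$-coordinate is $-y_el_e'(x_e+y_e)$ and whose $y_e$-coordinate is $l_e(x_e+y_e)$. Define
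$$\gap(\p)=\max_{\p'\in\F}\ \langle F(\p),\p-\p'\rangle .$$
The gap is a sum of two non-negative terms. One is $C(\x,\y)-\beta\min_P\ell_P$. The other is what MAL could gain if $C(\cdot,\y)$ were replaced by its linearization at $\x$. Since the latencies are concave, a pair with gap at most $\eps$ is an $\eps$-equilibrium. A pure exact equilibrium has gap $0$.

The following lemma is the source of the constant $4$.

\begin{Lem}\label{lem:edge}
Let $x,y,x',y'\ge0$ with $z=x+y\le1$ and $z'=x'+y'\le1$. Put $u=y'-y$ and $v=x'-x$. If $l_e$ is mild, then
$$Q_e\ :=\ u\,[\,l_e(z')-l_e(z)\,]-v\,[\,y'l_e'(z')-y\,l_e'(z)\,]\ \ \ge\ \ \frac{(|u|\,l_e'(z))^3}{64B^2}.$$
\end{Lem}
\begin{proof}
Let $x_t=x+tv$, $y_t=y+tu$ and $z_t=x_t+y_t$. By (\ref{eq:mild}) we can write $-y_tl_e''(z_t)=4\theta_tl_e'(z_t)$ with $0\le\theta_t\le y_t/z_t$, taking $\theta_t=0$ if $z_t=0$. In particular $1-\theta_t\ge x_t$. Differentiating $u\,l_e(z_t)-v\,y_tl_e'(z_t)$ in $t$ gives
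$$Q_e=\int_0^1 l_e'(z_t)\,[\,u^2+4\theta_tv(u+v)\,]\,dt=\int_0^1 l_e'(z_t)\,[\,(1-\theta_t)u^2+\theta_t(u+2v)^2\,]\,dt .$$
The last bracket is non-negative. We claim that it is at least $t|u|^3/4$ for $t\le1/2$. If $|v|\le|u|/4$, it is at least $u^2/4$. Otherwise $1-\theta_t\ge x_t\ge t\max(x,x')\ge t|u|/4$.

For $t\le l_e'(z)/(2B)\le1/2$ we also have $l_e'(z_t)\ge l_e'(z)/2$. Integrating over this range gives the bound.
\end{proof}

Summing over the edges shows that $F$ is monotone:
\begin{equation}\label{eq:mono}
\langle F(\p')-F(\p),\p'-\p\rangle=\sum_eQ_e\ \ge\ 0 .
\end{equation}

\begin{Lem}\label{lem:cost}
If the latencies are mild and $\p,\p'$ have gap at most $\eps$, then
$$|C(\p)-C(\p')|\le2\eps+4m(2B^2\eps)^{1/3}.$$
\end{Lem}
\begin{proof}
Use the notation of Lemma~\ref{lem:edge} on each edge. The left side of (\ref{eq:mono}) is at most $2\eps$, so $|u_e|\,l_e'(z_e)\le4(2B^2\eps)^{1/3}$ for every $e$. The gap of $\p'$, concavity, and the gap of $\p$ give in turn
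$$C(\p')\ \le\ \sum_ey_el_e(z_e')+\eps\ \le\ C(\p)+\sum_ey_el_e'(z_e)(u_e+v_e)+\eps\ \le\ C(\p)+\sum_e|u_e|\,l_e'(z_e)+2\eps .$$
The same holds with $\p$ and $\p'$ exchanged.
\end{proof}

\begin{Thm}
Part (a) of Theorem~\ref{thm:main} holds.
\end{Thm}
\begin{proof}
Let $(\X,\y)$ be an exact equilibrium and $\x=\E\X$. By Jensen's inequality, $l_e(x_e+y_e)\ge\E\,l_e(X_e+y_e)$ on every edge. Since $\X$ is a best response, equality holds wherever $y_e>0$. Hence $(\x,\y)$ is a pure exact equilibrium of the same cost. By Lemma~\ref{lem:cost}, all equilibria have the same cost. By the same lemma, it remains only to find a pair with gap at most a given $\eps\le1$ in time polynomial in the input size and $\log(1/\eps)$.

We use the ellipsoid method in a standard way (compare \cite{Luthi}). Let $R\ge1$ bound the diameter of $\F$, the norms of $\p$ and $F(\p)$ on $\F$, and the Lipschitz constant of $F$. Put $r=\eps/(6R^2)$ and $F_r(\p)=F(\p)+r\p$. By Brouwer's theorem, some $\p^*\in\F$ satisfies $\langle F_r(\p^*),\p'-\p^*\rangle\ge0$ for all $\p'\in\F$. Then $\gap(\p^*)\le rR^2$. The gap is $2R^2$-Lipschitz, so every point of $\F$ within distance $r$ of $\p^*$ has gap at most $\eps/2$.

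Run the ellipsoid method in the affine hull of $\F$. If the center $\p$ is outside $\F$, cut with a violated inequality. Otherwise estimate $\gap(\p)$ to within $\eps/4$, by one shortest and one longest path computation, and stop if the estimate is at most $3\eps/4$. If we do not stop, then $\|\p-\p^*\|>r$, and (\ref{eq:mono}) gives
$$\langle F_r(\p),\p-\p^*\rangle\ \ge\ r\|\p-\p^*\|^2\ >\ r^3 .$$
Thus $\langle F_r(\p),\p-\p'\rangle\ge r^3/2$ for every $\p'$ in $\F^*=\p^*+\frac{r^3}{4R^2}(\F-\p^*)$. So $F_r(\p)$, computed to polynomially many bits, gives a cut that keeps $\F^*$. The volume of $\F^*$ is at least exponentially small, so the method stops after polynomially many steps \cite{GLS}.
\end{proof}

\section{Hardness for All Other Smooth Latencies}
The reduction has three steps. We first find loads at which a single edge violates monotonicity. We then show that a single-commodity network can connect many such edges through arbitrary linear couplings. Finally, we combine pairs of these edges so that one choice of MAL influences another without being influenced in return. These one-way influences are the arcs of a threshold game. All constants and polynomials may depend on $l$ and $\alpha$.

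\subsection{A Non-Monotone Edge}
For a latency $f$, a number $y\ge0$ and $x\in[0,\alpha]$, let
$$\lambda(y,x)=\max\{\,\E f(y+X)\ :\ X\in[0,\alpha],\ \E X=x\,\}.$$
This is the largest expected latency that MAL can cause with mean flow $x$. It is the concave envelope of $f(y+\cdot)$ on $[0,\alpha]$, and it is non-decreasing in $y$. Subscripts on $\lambda$ denote partial derivatives.

\begin{Lem}\label{lem:point}
Let $l$ be smooth and not mild. For every sufficiently small rational $y_0>0$ we can compute $f\in\LL(l)$, rationals $x_0$ and $\rho\ge0$, and a bound $K\ge1$ polynomial in $1/y_0$, with the following properties.
\begin{enumerate}
\item[(i)] The box of radius $1/K$ around $(y_0,x_0)$ lies in $(0,\beta)\times(0,\alpha)$. On it, $\lambda$ is $C^3$ and its derivatives of order at most three are bounded by $K$. Also $\rho\le K$, and $f,f'\le K$ on $[0,1]$.
\item[(ii)] The numbers $p=\rho+\lambda_y$, $\kappa=y_0\lambda_{xy}$ and $k=-y_0\lambda_{xx}\ge0$, evaluated at $(y_0,x_0)$, satisfy $p\ge1/K$ and $\kappa^2-4pk\ge1/K$.
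\item[(iii)] $\rho y_0+f(2y_0)\ge\lambda(y_0,x_0)+1/K$.
\end{enumerate}
\end{Lem}
\begin{proof}
{\em (Concave case)} There are rationals $z_0>0$ and $\theta\in(1/2,1)$ with $-\theta z_0l''(z_0)>4l'(z_0)$. Here $l'(z_0)>0$, since otherwise $l'$ would be negative just after $z_0$. Put
$$c=\theta z_0/y_0,\qquad f(z)=l(cz),\qquad x_0=y_0(1-\theta)/\theta,\qquad\rho=0 .$$
Then $\lambda(y,x)=l(c(x+y))$ and $c(x_0+y_0)=z_0$. Property (i) follows from smoothness. We have $p=c\,l'(z_0)$ and $k=-\kappa=-c\,\theta z_0l''(z_0)$. So $\kappa^2-4pk=k(k-4p)$ is a positive constant times $c^2$, which gives (ii). Property (iii) holds because $l(2\theta z_0)-l(z_0)$ is a positive constant.

{\em (Non-concave case)} Choose $0<Z_0<Z_1$ with $l''>0$ on $[Z_0,Z_1]$. For $Z\in(Z_0,Z_1)$ let
$$S(Z)=\min_{0\le z<Z}\frac{l(Z)-l(z)}{Z-z}.$$
By strict convexity on $[Z_0,Z]$, all minimizers lie in $[0,Z_0]$, and $S(Z)<l'(Z)$. So $S$ is continuous. It is not constant, because moving $Z$ slightly to the left lowers the slope of a minimizing chord. Hence the range of $S$ contains an interval.

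Almost every number $\sigma$ has three properties. First, $\sigma\ne l'(0)$. Second, $\sigma$ is not a critical value of $l'$, by Sard's theorem. Third, $l(z)-\sigma z$ has a unique maximizer $z^*$ on $[0,Z_0]$, since the maximum is a convex function of $\sigma$ and has a kink wherever there are two maximizers. Fix $Z$ such that $\sigma=S(Z)$ has all three properties. Then $z^*$ is the unique minimizer in the definition of $S(Z)$, and it maximizes $l(z)-\sigma z$ on $[0,Z]$. Therefore either
$$z^*>0,\quad l'(z^*)=\sigma,\quad l''(z^*)<0,\qquad\qquad\mbox{or}\qquad\qquad z^*=0,\quad l'(0)<\sigma .$$

Fix a rational $c$ with $c\alpha$ close enough to $Z$, and let $f(z)=l(cz)$. For small $y\ge0$, put $Z_y=c(y+\alpha)$, and let $T(y)$ be the least slope of a chord of $l$ from a point of $[cy,Z_y)$ to $Z_y$. The minimizer $z_y$ is close to $z^*$. In the first alternative it solves $l'(z)(Z_y-z)=l(Z_y)-l(z)$, so it is a $C^2$ function of $y$ by the implicit function theorem. In the second alternative $z_y=cy$. Accordingly,
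$$T'(y)=c\,\frac{l'(Z_y)-T(y)}{Z_y-z_y}\qquad\mbox{or}\qquad T'(y)=\frac{l'(Z_y)-l'(cy)}{\alpha}.$$
In both cases $T$ is $C^3$. Since $l'(Z)>\sigma$, the derivative $T'$ is at least a positive constant for small $y$.

The line through the minimizing chord lies above $l$ on $[cy,Z_y]$ and touches it at $z_y$ and $Z_y$. Hence
$$\lambda(y,x)=l(Z_y)-c(\alpha-x)\,T(y)$$
for all small $y$ and all $x$ in a fixed interval ending at $\alpha$. Fix a rational $x_0$ in the interior of this interval. Then $k=0$, and $\kappa=y_0cT'(y_0)$ is at least a positive constant times $y_0$. Finally, let $\rho y_0$ be a fixed integer larger than $1+f(1)$. Properties (i)--(iii) follow.
\end{proof}

\subsection{Arrays and Their Networks}
We next describe a simpler game, in which MAL and the selfish agents have separate choices. An {\em array} has a set $I$ of {\em switches}, a set $J$ of {\em lanes}, a latency $f\in\LL(l)$, a number $y_0>0$, and real coefficients $A_{ij}$, $\gamma_i$, $b_j$ and $\rho_j\ge\sum_i|A_{ij}|$. Some disjoint pairs $(i,j)$ with $A_{ij}=0$ are declared {\em special}. A switch that is in no special pair is {\em plain}.

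A {\em state} gives each lane a flow $y_j\in[0,\beta]$, and each switch a random variable $X_i\in[0,\alpha]$ with mean $x_i$. The {\em excess} of lane $j$ and the {\em payoff} of switch $i$ are
\begin{align*}
\Delta_j&=\rho_jy_j+\sum_iA_{ij}x_i+b_j\ +\ \big[\,\E f(y_j+X_i)\,\big],\\
\Phi_i(x)&=\Big(\gamma_i+\sum_jA_{ij}y_j\Big)x\ +\ \big[\,y_jf(y_j+x)\,\big].
\end{align*}
The terms in square brackets are present only for the members of a special pair $(i,j)$. The payoff of a plain switch is linear, and we denote its slope by $\sigma_i$. A state is a {\em $\tau$-solution} if, for all $i$ and $j$,
$$\Delta_j\ge-\tau,\qquad\quad y_j>0\ \Rightarrow\ \Delta_j\le\tau,\qquad\quad \E\,\Phi_i(X_i)\ge\max_{x\in[0,\alpha]}\Phi_i(x)-\tau .$$
It is a {\em partial $\tau$-solution} if the last condition is waived for the plain switches. A choice of $x_i\in\{0,\alpha\}$ for all plain switches is {\em $\tau$-stable} if every partial $\tau$-solution with these values has $\sigma_i\ge\tau$ where $x_i=\alpha$, and $\sigma_i\le-\tau$ where $x_i=0$.

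We call the array {\em $N$-bounded} if $N$ bounds $|I|$, $|J|$, $1/y_0$, the absolute values of all coefficients, and $f,f'$ on $[0,1]$, and if in addition
\begin{equation}\label{eq:cap}
y_0\le\frac{\alpha\beta}{40\,|I|\,(|J|+2)},\qquad\qquad\Delta_j\ge\frac1N\ \mbox{ in every state with }y_j\ge2y_0 .
\end{equation}

\begin{Lem}\label{lem:array}
Given an $N$-bounded array with rational data and a rational $\tau\in(0,1)$, we can construct an acyclic network with latencies in $\LL(l)$, and numbers $\eps>0$ and $C_0$, with the following properties.
\begin{enumerate}
\item[(i)] Every $\eps$-equilibrium has an associated $\tau$-solution, whose means $x_i$ can be read off from the equilibrium to within $\tau$.
\item[(ii)] The cost of an exact equilibrium is within $\eps\alpha\beta/10$ of $C_0+\eps\beta\sum_{i\ \mathrm{plain}}x_i$.
\item[(iii)] Every $\tau$-stable choice occurs in the solution associated with some exact equilibrium.
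\end{enumerate}
The number of edges, the latencies and $1/\eps$ are bounded by a polynomial in $N$ and $1/\tau$. The construction takes time polynomial in these and in the length of the data.
\end{Lem}
\begin{proof}
{\em (Construction)} We choose three large parameters $R,H,L$, in this order, and then $\eps\le1$. A quantity is {\em negligible} if it is at most $\sqrt\eps$ times a polynomial in $N$ and $1/\tau$.

First add two {\em bias lanes} $+$ and $-$, which will supply the constants $\gamma_i$. Their coefficients are
$$A_{i,\pm}=\pm\frac{1+\max(\pm\gamma_i,0)}{y_0},\qquad\rho_\pm=R,\qquad b_\pm=-Ry_0 .$$
The number $N'=N^2(N+1)$ bounds $\sum_i|A_{i,\pm}|$, and we take $R=8(N+1)(N'+1)/(\tau y_0)$. The bias lanes then satisfy the second condition of (\ref{eq:cap}). Also add a {\em spill lane}, with $A_{ij}=\eps$ for plain $i$, $A_{ij}=0$ for other $i$, $\rho_j=\sum_iA_{ij}$ and $b_j=0$.

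Number the switches $1,\dots,q$. The network has the following parts.
\begin{itemize}
\item There are disjoint edges $c_0,\dots,c_q$ of latency $Hz$, called {\em checkpoints}.
\item Switch $i$ consists of two internally disjoint paths from the head of $c_{i-1}$ to the tail of $c_i$, its {\em upper} and {\em lower branch}. Each branch alternates between {\em barriers}, which have constant latency $L+1$, and {\em crossings}. It begins and ends with a barrier.
\item For every $A_{ij}\ne0$, switch $i$ has a crossing of latency $|A_{ij}|z$ that belongs to lane $j$. It is on the upper branch if $A_{ij}>0$, and on the lower branch otherwise. For every special pair $(i,j)$, the upper branch of $i$ has a crossing of latency $f$ that belongs to lane $j$.
\item Lane $j$ is an $s$-$t$ path that visits its crossings in the order of the switches, joined by new private edges. The first private edge has latency
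$$\Big(\rho_j-\sum_i|A_{ij}|\Big)z+L+b_j-\alpha\sum_{i:\,A_{ij}<0}|A_{ij}|,$$
and the others have latency $0$.
\item The {\em trunk} is an $s$-$t$ path that visits $c_0,\dots,c_q$, joined by new private edges. The first of these has constant latency $L-(q+1)H(\alpha+\beta/2)$, and the others have latency $0$.
\end{itemize}
Let $W$ bound the sum of the Lipschitz constants of all latencies other than those of the checkpoints. It need not depend on $H$, $L$ or $\eps$. Put $H=4(W+1)/\beta$, and take $L\ge0$ large enough to make all latencies non-negative.

Every edge goes forward in the order $s$, $c_0$, switch $1$, $c_1,\dots,c_q$, $t$, so the network is acyclic. The only $s$-$t$ paths without barriers are the lanes and the trunk. A lane has at most one crossing in each switch, so each of its private edges jumps over a checkpoint. Hence a path through all checkpoints takes, at each switch, one of the two branches or the trunk edge. Call it {\em regular} if it always takes a branch.

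Suppose that the selfish agents use only the lanes and the trunk, with flow $y_T$ on the trunk. If all of MAL's flow passes all checkpoints, the trunk has latency
\begin{equation}\label{eq:trunk}
L+(q+1)H\,(y_T-\beta/2),
\end{equation}
and in any case its latency is at most this. If MAL uses only regular paths, with flow $X_i$ on the upper branch of switch $i$, then lane $j$ has latency $L+\Delta_j$.

{\em (Proof of (i))} Take an $\eps$-equilibrium and decompose all flows into paths. The spill lane has latency between $L$ and $L+q\eps$. At most $\sqrt\eps$ selfish flow uses paths whose latency exceeds the minimum by more than $\sqrt\eps$. Move this flow to a shortest path. This changes all latencies, and $C(\x,\y)$ for all $\x$, negligibly. Now the selfish agents use only the lanes and the trunk. Up to negligible errors, every path they use is shortest and $\X$ is a best response.

Every lane $j$ other than the spill lane has $y_j<2y_0$. Indeed, its latency is least when MAL avoids its crossings. It then equals $L+\Delta_j$ for a suitable state, because the lane meets each switch at most once. So $y_j\ge2y_0$ would make its latency at least $L+1/N$. By (\ref{eq:cap}), these lanes together carry at most $\alpha\beta/(20q)$.

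It follows that $y_T\ge\beta/4$. Otherwise (\ref{eq:trunk}) would be at most $L-\beta/4$, the spill lane would be unused, and the total selfish flow would be less than $\beta$.

Moving MAL's flow from a path that misses a checkpoint to a regular path therefore raises $C$ at a rate of at least $H\beta/4-W=1$. So the expected flow on such paths is negligible, and we move it. The trunk is used and now has latency (\ref{eq:trunk}), so $y_T$ exceeds $\beta/2$ at most negligibly. Hence the spill lane is used. Consequently, up to negligible errors, the least path latency is $L$ and $y_T=\beta/2$.

Whatever MAL does, the latency of a bias lane is within $N'$ of $L+R(y_\pm-y_0)$. So both bias lanes are used, and
\begin{equation}\label{eq:bias}
|y_\pm-y_0|\ \le\ \frac{N'+1}{R}\ =\ \frac{\tau y_0}{8(N+1)} .
\end{equation}
Thus MAL gains at a rate of at least $1/2$ by moving flow from the trunk edge between two checkpoints to either branch. The expected flow on these trunk edges is therefore negligible, and we move it too.

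MAL now uses only regular paths, so we have a state. Lane $j$ has latency $L+\Delta_j$, which gives the two conditions on lanes. On regular flows, $C(\cdot,\y)$ is a constant plus $\sum_i\Phi_i(x_i)$, except that $\gamma_i$ is replaced by $A_{i,+}y_++A_{i,-}y_-$. By (\ref{eq:bias}) this number is within $\tau/4$ of $\gamma_i$. MAL can set the switches independently, so the condition on switches holds once $\eps$ is a small enough inverse polynomial. Finally, $x_i$ differs negligibly from MAL's original expected flow on the first edge of the upper branch of $i$.

{\em (Proof of (ii))} In an exact equilibrium no flow is moved in the argument above. The spill lane is used, and its flow $y_S$ is within $\alpha/(10q)$ of $\beta/2$. The cost is $\beta$ times the latency of this lane, which is $L+\eps\sum_{i\ \mathrm{plain}}(y_S+x_i)$. So (ii) holds with $C_0=\beta L+\eps\beta\sum_{i\ \mathrm{plain}}\beta/2$.

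{\em (Proof of (iii))} At each plain switch, delete the first barrier of the branch that the stable choice leaves empty. Take an exact equilibrium of the smaller network. The proof of (i) applies with the plain switches forced, and gives a partial $\tau$-solution.

We claim that this is also an equilibrium of the full network. The selfish agents do not want the restored barriers. Against $\y$, any flow of MAL can be made regular without lowering $C$, by the two moves above. Its plain switches can then be set to the stable values without lowering $C$, because $|\sigma_i|\ge\tau$ outweighs the error $\tau/4$ in $\gamma_i$. The resulting flow is available in the smaller network, so MAL has no profitable deviation.
\end{proof}

\subsection{Simulating a Threshold Game}
Let $l$ be smooth and not mild, and fix a loopless digraph on $n\ge2$ vertices. Our array will have $O(n^2)$ switches and lanes. Choose $y_0=\Theta(n^{-4})$ small enough for Lemma~\ref{lem:point} and for the first condition of (\ref{eq:cap}). Take $f,x_0,\rho,K,p,\kappa,k$ from that lemma, and let $r=\lambda_x(y_0,x_0)$.

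For $\xi,\eta\in\mathbb{R}^n$ define the matrix
$$M(\xi,\eta)=\kappa\,\xi\eta^{T}-k\,\xi\xi^{T}-p\,\eta\eta^{T}.$$
We will see that one non-linear edge can add a small multiple of $M(\xi,\eta)w$ to MAL's marginal payoffs. If $\kappa^2\le4pk$, the quadratic form of every such matrix is non-positive. The opposite inequality lets us build a single arc.

\begin{Lem}\label{lem:arc}
For $i\ne i'$ there are vectors $\xi,\eta,\tilde\xi,\tilde\eta$, with entries polynomially bounded in $n$, such that $M(\xi,\eta)+M(\tilde\xi,\tilde\eta)$ has $-1$ in position $(i,i')$ and $0$ elsewhere.
\end{Lem}
\begin{proof}
The polynomial $pt^2-\kappa t+k$ has distinct real roots $t_1,t_2$, and $\kappa=p(t_1+t_2)$, $k=pt_1t_2$. Let
$$(\xi_i,\eta_i)=(1,t_1),\qquad(\xi_{i'},\eta_{i'})=\theta t_2\cdot(1,t_2),$$
with all other entries $0$. The diagonal of $M(\xi,\eta)$ vanishes, and its remaining two entries are
$$M_{ii'}=\theta p\,t_2^2(t_2-t_1),\qquad M_{i'i}=\theta p\,t_1t_2(t_1-t_2).$$
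Define $\tilde\xi,\tilde\eta$ in the same way with $t_1$ and $t_2$ exchanged. In the sum, the entries at $(i',i)$ cancel. The entry at $(i,i')$ is
$$\theta p\,(t_1+t_2)(t_2-t_1)^2=\theta\kappa(\kappa^2-4pk)/p^2 .$$
Choose $\theta$ to make this $-1$. The bounds follow from Lemma~\ref{lem:point}, since $\kappa^2\ge\kappa^2-4pk\ge1/K$.
\end{proof}

Apply the lemma to every arc $i'\to i$. This gives a list of pairs $(\xi^g,\eta^g)$, indexed by {\em gadgets} $g$, such that
\begin{equation}\label{eq:sum}
\frac12+\sum_g\big(M(\xi^g,\eta^g)\,w\big)_i=\mu_i(w)\qquad\mbox{for all $i$ and $w$.}
\end{equation}
Put $\zeta^g=-p\eta^g-r\xi^g$. Let $h>0$ be a small parameter, and set $\tau=h^4$. From now on $O(\cdot)$ hides factors that are polynomial in $n$ and independent of $h$. We take $h$ to be a sufficiently small inverse polynomial in $n$.

The array has a plain switch $i$ for each vertex, and we write $w_i=x_i/\alpha$. For each gadget it has a switch $g$ and a lane $g$, which form a special pair, and a {\em control lane} $g'$. With the abbreviations
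$$d_g=x_g-x_0-h\,\xi^g\cdot w,\qquad\qquad\pi_g=h^{-3}(y_{g'}-y_0),$$
the excesses and payoffs are
\begin{align*}
\Delta_g&=\big(\rho+h\|\zeta^g\|_1/\alpha\big)(y_g-y_0)+h\,\zeta^g\cdot w+\E f(y_g+X_g)-\lambda(y_0,x_0),\\
\Delta_{g'}&=8\pi_g/y_0+h^{-3}d_g,\\
\Phi_g(x)&=y_gf(y_g+x)+(\pi_g-y_0r)\,x,\\
\sigma_i&=\frac h\alpha\Big(\frac h2+\sum_g\big(\zeta^g_i(y_g-y_0)-\xi^g_i\pi_g\big)\Big).
\end{align*}
These formulas do define an array. Its couplings are $A_{ig}=h\zeta_i^g/\alpha$, $A_{ig'}=-h^{-2}\xi_i^g/\alpha$ and $A_{gg'}=h^{-3}$, and all others are $0$. The condition $\rho_j\ge\sum_i|A_{ij}|$ holds for small $h$.

For small $h$ we also have $|d_g|\le2$ in every state. So $y_{g'}\ge2y_0$ implies $\Delta_{g'}\ge6$. By Lemma~\ref{lem:point}(iii), $y_g\ge2y_0$ implies $\Delta_g\ge1/(2K)$. Hence the array is $N$-bounded for some $N$ polynomial in $n$.

\begin{Lem}\label{lem:sim}
In every partial $\tau$-solution of this array, $\alpha\sigma_i/h^2=\mu_i(w)+O(h)$ for all vertices $i$.
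\end{Lem}
\begin{proof}
Fix a gadget $g$ and drop the superscript on $\xi,\eta,\zeta$. We determine $x_g$, $y_g$ and $\pi_g$ in turn.

{\em (The mean $x_g$)} If $y_{g'}=0$, then $\Delta_{g'}\le-6$. So $y_{g'}>0$, $|\Delta_{g'}|\le\tau$, and
$$\pi_g=-\frac{y_0d_g}{8h^3}+O(\tau).$$
Suppose $d_g>h^2$. Then $\pi_g\le-y_0/(8h)+O(\tau)$, so $\Phi_g'\le-1$ on all of $[0,\alpha]$. The condition on switch $g$ gives $x_g\le\tau$. As $x_0\ge1/K$, this makes $d_g$ negative, a contradiction. Likewise, $d_g<-h^2$ would give $x_g\ge\alpha-\tau$ and then $d_g>0$. Therefore
\begin{equation}\label{eq:x}
x_g-x_0=h\,\xi\cdot w+O(h^2).
\end{equation}

{\em (The flow $y_g$)} Put
$$\Psi(x)=y_g\lambda(y_g,x)+(\pi_g-y_0r)x,\qquad\qquad\nu=\lambda(y_g,x_g)-\E f(y_g+X_g)\ \ge0 .$$
Every value of $\Psi$ is an expected value of $\Phi_g$, so $\Psi\le\max\Phi_g$. Also $\E\,\Phi_g(X_g)=\Psi(x_g)-y_g\nu$. The condition on switch $g$ thus yields
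\begin{equation}\label{eq:env}
y_g\nu\le\tau\qquad\mbox{and}\qquad\Psi(x_g)\ge\Psi(x)-\tau\ \mbox{ for all }x\in[0,\alpha].
\end{equation}
We have $\Delta_g=G(y_g)-\nu$, where
$$G(y)=\big(\rho+h\|\zeta\|_1/\alpha\big)(y-y_0)+h\,\zeta\cdot w+\lambda(y,x_g)-\lambda(y_0,x_0).$$
The function $G$ is non-decreasing. By (\ref{eq:x}) and Lemma~\ref{lem:point}, $G(y_0)=O(h)$, and $G'\ge1/(2K)$ within distance $1/(4K^2)$ of $y_0$. Since $G(y_g)\ge\Delta_g\ge-\tau$, we get $y_g\ge y_0-O(h)\ge y_0/2$. Hence $|\Delta_g|\le\tau$, and $\nu=O(\tau)$ by (\ref{eq:env}). So $G(y_g)=O(\tau)$, and $y_g-y_0=O(h)$. Taylor's theorem now gives
$$p\,(y_g-y_0)+r\,(x_g-x_0)+h\,\zeta\cdot w=O(h^2).$$
By (\ref{eq:x}) and the definition of $\zeta$,
\begin{equation}\label{eq:y}
y_g-y_0=h\,\eta\cdot w+O(h^2).
\end{equation}

{\em (The number $\pi_g$)} Near $x_g$ we have $|\Psi''|\le K$. Applying (\ref{eq:env}) at $x=x_g\pm h^2$ gives $h^2|\Psi'(x_g)|\le\tau+Kh^4$, so $\Psi'(x_g)=O(h^2)$. This says that
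\begin{align*}
-\pi_g&=y_g\lambda_x(y_g,x_g)-y_0r+O(h^2)\\
&=(r+\kappa)(y_g-y_0)-k\,(x_g-x_0)+O(h^2).
\end{align*}
Substitute (\ref{eq:x}), (\ref{eq:y}) and $\zeta=-p\eta-r\xi$. The terms containing $r$ cancel, leaving
\begin{align*}
\zeta_i(y_g-y_0)-\xi_i\pi_g&=h\,\big(\kappa\,\xi_i(\eta\cdot w)-k\,\xi_i(\xi\cdot w)-p\,\eta_i(\eta\cdot w)\big)+O(h^2)\\
&=h\,\big(M(\xi,\eta)\,w\big)_i+O(h^2).
\end{align*}
Summing over the gadgets and using (\ref{eq:sum}) completes the proof.
\end{proof}

\begin{Thm}
Part (b) of Theorem~\ref{thm:main} holds.
\end{Thm}
\begin{proof}
Let $\delta=1/(30n)$. Take $h\le\alpha\delta/(2n)$ small enough that the error in Lemma~\ref{lem:sim} is at most $\delta/2$. Consider a $\tau$-solution. If $\mu_i(w)>\delta$, then $\alpha\sigma_i\ge h^2\delta/2$. The condition on switch $i$ reads $\alpha\sigma_i(1-w_i)\le h^4$, so $w_i\ge1-\delta$. The case $\mu_i(w)<-\delta$ is symmetric. Thus $w$ is a $\delta$-equilibrium of the digraph.

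The coefficients of the array may be irrational. However, $\lambda$ can be computed to any inverse polynomial accuracy by searching a grid for a two-point distribution, and then $p,\kappa,k,r$ can be computed by finite differences. So we can round all coefficients to inverse polynomial accuracy, keeping the zero couplings and the inequalities $\rho_j\ge\sum_i|A_{ij}|$. We do this so finely that the array stays $2N$-bounded and every excess, payoff and slope $\sigma_i$ changes by at most $\tau/4$. A (partial) $\tau/2$-solution of the rounded array is then a (partial) $\tau$-solution of the original one. Apply Lemma~\ref{lem:array} to the rounded array with tolerance $\tau/2$.

{\em (PPAD-hardness)} By Lemma~\ref{lem:array}(i), an $\eps$-equilibrium of the network determines a $\delta$-equilibrium $w$ to within $\tau/\alpha\le\delta/n$ in each coordinate. This gives a $2\delta$-equilibrium of the digraph, and $2\delta\le1/30$.

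{\em (NP-hardness)} Take an undirected graph with independence number $\omega$, and replace each edge by two opposite arcs. By Lemma~\ref{lem:array}(ii), an exact equilibrium of cost $C$ satisfies
\begin{equation}\label{eq:meter}
\Big|\,\frac{C-C_0}{\eps\alpha\beta}-\sum_iw_i\,\Big|\le\frac1{10}.
\end{equation}
We claim that $\sum_iw_i\le\omega+1/10$. Let $U=\{i:w_i>\delta\}$. The neighbors of any $i\in U$ have total weight at most $1/2+\delta$. If one of these neighbors is in $U$, then also $w_i\le1/2+\delta$. In either case, $i$ and its neighbors in $U$ have total weight at most $1+2\delta$. A maximal independent subset of $U$ dominates $U$, so
$$\sum_iw_i\ \le\ (1+2\delta)\,\omega+n\delta\ \le\ \omega+1/10 .$$

Conversely, let $w$ be the indicator vector of a maximal independent set. Then $\mu_i(w)=1/2$ on the set and $\mu_i(w)\le-1/2$ off it. By Lemma~\ref{lem:sim}, in every partial $\tau$-solution with $x_i=\alpha w_i$, the slope $\sigma_i$ has the sign of $\mu_i(w)$ and absolute value at least $h^2/4>\tau$. So this choice is $\tau/2$-stable in the rounded array. By Lemma~\ref{lem:array}(iii) it occurs in an exact equilibrium.

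By (\ref{eq:meter}), the worst equilibrium cost is therefore within $\eps\alpha\beta/5$ of $C_0+\eps\alpha\beta\,\omega$. Computing it to within $\eps\alpha\beta/4$ determines $\omega$, which is NP-hard.

{\em (Different costs)} A path on three vertices has maximal independent sets of sizes $1$ and $2$. By (\ref{eq:meter}), the corresponding equilibria have different costs.

Finally, dividing all latencies and tolerances by a polynomial makes the latencies at most $1$.
\end{proof}

\begin{Thm}
Part (c) of Theorem~\ref{thm:main} holds.
\end{Thm}
\begin{proof}
If $l$ is concave, use the map $F$ of Section~2. A pair with gap at most $\eps$ is a pure $\eps$-equilibrium. If $l$ is convex, put
$$\lambda_e(y,x)=(1-x/\alpha)\,l_e(y)+(x/\alpha)\,l_e(y+\alpha),$$
and let $F$ have coordinates $-y_e\,\partial_x\lambda_e$ and $\lambda_e$. Given $(\x,\y)$, let MAL send all his flow along one path, drawn from a path decomposition of $\x/\alpha$. The expected latency of $e$ is then $\lambda_e(y_e,x_e)$. By convexity $C(\x',\y)\le\sum_ey_e\lambda_e(y_e,x_e')$ for every $\x'$, and the right side is affine in $\x'$. So again a gap of at most $\eps$ gives an $\eps$-equilibrium.

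In both cases, let $R$ be as in Section~2, and let $\hat\p$ be the Euclidean projection of $\p-F(\p)$ onto $\F$. For all $\p'\in\F$ we have $\langle F(\p),\hat\p-\p'\rangle\le\langle\hat\p-\p,\p'-\hat\p\rangle$, so $\gap(\p)\le2R\,\|\hat\p-\p\|$. The map $\p\mapsto\hat\p$ can be evaluated to any precision in polynomial time, and its Lipschitz constant is at most exponential. Finding an approximate fixed point of such a map is in PPAD \cite{EY}.
\end{proof}

\noindent{\bf Remark:} Replacing $f$ in our network by a piecewise-linear function within $\eps/(2m)$ of it takes only polynomially many pieces. Every exact equilibrium of the new network is an $\eps$-equilibrium of the old one. Starting from $l(z)=1-e^{-z}$, we see that exact equilibria are PPAD-hard to find for concave piecewise-linear latencies. This complements the membership result of \cite{FHHH}.

\section{Malice against a Central Planner}\label{sec:planner}
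The zero-sum game of \cite{CKS} stays easy for convex latencies, although it may lose its pure equilibria. The cost that SOC can guarantee is $V=\min_\y\max_\x C(\x,\y)$. For convex latencies the inner maximum is attained on a single path, so it is a longest path computation in an acyclic network. It is also a convex function of $\y$. Hence $V$ can be approximated by convex programming. The centralized and selfish games, which coincide for linear latencies, thus have different complexity from degree two on, unless PPAD is contained in polynomial time.

The value $V$ still gives a coarse prediction for selfish agents. Suppose the latencies are polynomials of degree at most $d$ with non-negative coefficients, and let $(\X,\y)$ be an exact equilibrium. Its cost is at least $V$, because $\X$ is a best response. The functions $z\mapsto\E\,l_e(X_e+z)$ are polynomials of the same kind, and $\y$ is a selfish flow for them. So the cost is at most $V$ times the price of anarchy for degree $d$ \cite{Rou}. For fixed $d$, the NP-hardness in Theorem~\ref{thm:main} therefore does not extend to arbitrarily large approximation factors, unless P${}={}$NP.

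Three questions remain. Our hardness is for inverse polynomial error, and we do not know whether it holds for a constant relative error. The reduction uses linear edges alongside $l$, so it does not cover classes such as $az^4+b$. It also uses networks that are far from series-parallel, and it would be interesting to know which topologies keep the game tractable for all convex latencies.

\end{document}
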